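# On the Minimum Error Probability of Support Recovery Over All Measurement Matrices: An Asymptotic Simplex Theorem for Sparse Binary Signals

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We consider a signal of length $N$ with exactly $Q$ equal non-zero entries at uniformly random positions. It is observed in white Gaussian noise through a matrix whose columns have norm at most one. We prove that no such matrix and no decoder has a support error probability below $1-\varepsilon_N$ times that of the regular simplex, where $\varepsilon_N\to0$ depends only on $N$. The result is therefore uniform in the sparsity, the signal-to-noise ratio (SNR) and the number of measurements. For $Q=1$, exact optimality of the simplex is the recently settled weak simplex conjecture. We show that exact optimality fails for $Q=N/2\ge2$ at low SNR. We also give a bound for every finite $N$ in terms of the most negative inner product between columns. If the SNR is $O(\log N)$ and there are at least $Q\log^4N$ measurements, a rescaled Gaussian matrix with one pass of correlations attains the minimum up to a factor $1+o(1)$.

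**INDEX TERMS** Compressive sensing, error probability, simplex conjecture, support recovery.

## I. INTRODUCTION

Compressive sensing (CS) recovers a sparse signal from a small number of linear measurements. In applications such as activity detection, the information lies in the positions of the non-zero entries. We study the model

$$\mathbf y=s\,\Phi\mathbf x+\mathbf n,\qquad \mathbf n\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I),\tag{1}$$

where $\Phi\in\mathbb R^{L\times N}$, $s>0$, and $\mathbf x$ is the indicator vector of a uniformly random set $\Lambda$ of size $Q$, with $1\le Q<N$. We call $\Phi$ *admissible* if every column satisfies $\|\Phi_j\|\le1$. Put $u=s/\sigma$, so that $u^2$ is the SNR. Let $P_e(\Phi)$ be the minimum of $\Pr(\hat\Lambda\ne\Lambda)$ over all decoders that know $\Phi$, $Q$, $s$ and $\sigma$.

Lee, Choi and Hwang [1] sought an accurate prediction of the error probability of orthogonal matching pursuit (OMP), since coherence bounds such as [2] are loose for random matrices. They compared the weakest correct correlation with the strongest incorrect one, treated the correlations as independent, and obtained an order-statistics integral. A system designer then needs to know whether a better matrix or decoder could beat an integral of this kind. Correlated columns can make error events coincide and can move some hypotheses farther apart, so the answer is not evident.

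Two lines of work bear on this question. Information-theoretic analyses give conditions for reliable recovery with Gaussian matrices [3], necessary scalings for more general matrices [4], and bounds on the expected number of wrong indices [5]. They do not determine the smallest error probability over all matrices. Signal design does address that quantity when $Q=1$. The weak simplex conjecture, which goes back to Shannon, says that the best columns are then the vertices of a regular simplex. Mulgund [6] proved it in 2026, and the equality cases are found in [7].

In this paper, we determine the smallest error probability in (1) over all admissible matrices, for every $Q$ and every SNR, up to a factor that tends to one as $N\to\infty$. It is a one-sided, interference-free form of the integral in [1]. The estimate is relative, so it remains informative when the error probability is tiny. To our knowledge, no such result was available for $Q\ge2$.

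*Notation:* The standard normal density and upper tail are $\varphi$ and $T$. The density of $\mathcal N(\mathbf0,\mathbf I)$ is $\gamma$, and $z_+=\max(z,0)$. Logarithms are natural, and $c,C$ denote positive constants that may change between lines. We use the standard hazard-rate bounds

$$z\le \varphi(z)/T(z)\le z_++1.\tag{2}$$

## II. SUPPORT RECOVERY ANALYSIS FOR ARBITRARY MATRICES

We first recall the benchmark and the known case $Q=1$. We then state and prove the new bounds and discuss their scope.

### A. CONVENTIONAL ANALYSIS OF SUPPORT RECOVERY

Let $Z_1,\dots,Z_N$ be independent standard normal variables, and put

$$U=u+\min_{i\le Q}Z_i,\qquad M=\max_{j>Q}Z_j,\qquad F(z)=\Pr(U<z)=1-[1-T(u-z)]^Q.$$

For $\Phi=\mathbf I$, the optimal decoder keeps the $Q$ largest observations. Its error probability is

$$P_0(u)=\Pr(U<M)=\int_{-\infty}^{\infty}(N-Q)\varphi(z)[1-T(z)]^{N-Q-1}F(z)\,dz.\tag{3}$$

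This is the integral of [1, Theorem 2] with the interference terms and absolute values removed.

Adding the same vector to every column shifts $\mathbf y$ by a known amount, because $Q$ is fixed. The regular simplex has columns $\sqrt{N/(N-1)}\,(\mathbf e_j-\mathbf 1/N)$, so its error probability is

$$P_\triangle(u)=P_0\big(u\sqrt{N/(N-1)}\big)\le P_0(u).$$

**Theorem 1 (Mulgund [6]):** If $Q=1$, then $P_e(\Phi)\ge P_\triangle(u)$ for every admissible $\Phi$.

Revealing $Q-1$ active indices reduces the general problem to Theorem 1, but this can lose a factor of about $Q$. Comparison theorems for contractions [8] do not apply either, since a general matrix lengthens some distances between hypotheses. The proofs below do not use Theorem 1.

### B. PROPOSED ANALYSIS OF SUPPORT RECOVERY

**Theorem 2:** There is a sequence $\varepsilon_N\to0$ such that, in model (1), for all $L$, all $1\le Q<N$, all $u>0$ and every admissible $\Phi$,

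$$P_e(\Phi)\ge(1-\varepsilon_N)P_\triangle(u).\tag{4}$$

If $u\le\log N$, then (4) also holds with $P_0(u)$ in place of $P_\triangle(u)$.

**Theorem 3:** Let $\Phi$ be admissible, and let $\mu\ge0$ satisfy $\langle\Phi_i,\Phi_j\rangle\ge-\mu$ for all $i\ne j$. Then, in model (1), for all $N$, $Q$ and $u$,

$$P_e(\Phi)\ge P_0\big(u\sqrt{1+\mu}\big).$$

Equality holds for the identity with $\mu=0$ and for the simplex with $\mu=1/(N-1)$.

**Corollary 1:** In model (1), let $N\to\infty$ with $u^2=O(\log N)$ and $L\ge Q\log^4N$. The minimum of $P_e(\Phi)$ over admissible $L\times N$ matrices is $(1+o(1))P_0(u)$. This value is attained on average by $\Phi=\mathbf G/\max_j\|\mathbf G_j\|$, where $\mathbf G$ has independent $\mathcal N(0,1/L)$ entries, with the decoder that keeps the $Q$ largest correlations $\langle\Phi_j,\mathbf y\rangle$.

*Proof of Theorem 2:* We take $\sigma=1$ from now on. The argument rests on two lemmas, which are proved in Appendices A and B.

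**Lemma 1:** Let $\mathcal X\subset\mathbb R^N$ be finite, and let $\mathbf V_0,\mathbf V_1$ be matrices with $N$ columns. Suppose that for all $\mathbf x,\mathbf x'\in\mathcal X$ there are $\mathbf z,\mathbf z'\in\mathcal X$ with

$$\mathbf z+\mathbf z'=\mathbf x+\mathbf x',\qquad \|\mathbf V_1(\mathbf z-\mathbf z')\|\le\|\mathbf V_0(\mathbf z-\mathbf z')\|=\|\mathbf V_0(\mathbf x-\mathbf x')\|.$$

For $\mathbf x$ uniform on $\mathcal X$, the minimum error probability of recovering $\mathbf x$ from $\mathbf V_1\mathbf x+\mathbf n$ is at least that of recovering it from $\mathbf V_0\mathbf x+\mathbf n$.

**Lemma 2:** There is a function $\eta(u)\in(0,1)$, tending to zero as $u\to\infty$, for which the following holds for all sufficiently large $u$ in every dimension. Let

$$f_i(\mathbf y)=\max_kp_{ik}\,\gamma(\mathbf y-\mathbf a_{ik}),\qquad i=0,1,$$

be finite maxima with $p_{ik}\ge0$, and put $p=\sum_{i,k}p_{ik}$. Let $\|\mathbf c\|\le u$. Let $\mathbf w$ be a random vector with at most $e^{u^2}$ values such that $\|\mathbf w+\mathbf c\|=u$ and $\|\mathbb E\mathbf w\|\le u^{-3}$. Then

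$$\mathbb E\int\min\{f_0(\mathbf y),f_1(\mathbf y-\mathbf w)\}\,d\mathbf y\ \ge\ (1-\eta(u))\int\omega(\mathbf y)\,d\mathbf y-p\,e^{-u^3},$$

where, with $b=u^{1/4}$,

$$\omega(\mathbf y)=\int_{u/4}^{u-b}\min\{f_0(\mathbf y)\varphi(z),\,f_1(\mathbf y)\varphi(z-u)\}\,dz.$$

Write $\mathbf v_j=u\Phi_j$. We use only $\|\mathbf v_j\|\le u$. Replacing $\mathbf y$ by $\sum_j\mathbf v_j-\mathbf y$ exchanges $Q$ and $N-Q$, so we assume $Q\le N/2$. It suffices to prove the bounds with a factor $1-o(1)$ along an arbitrary sequence of instances with $N\to\infty$. Define $A$ by $T(A)=1/N$, so that $A\sim\sqrt{2\log N}$.

*Reduction for $u\le\log N$.* Suppose that $P_e\le(1-\epsilon)P_0(u)$ along a sequence, for a fixed $\epsilon\in(0,1)$. If $P_0(u)>1-\epsilon/2$, keep the $\mathbf v_j$ and increase the norm bound $u$ until $P_0(u)=1-\epsilon/2$. We still have $u\le\log N$, because $P_0(\log N)\to0$. In either case,

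$$P_e\le(1-\epsilon/2)P_0(u),\qquad P_0(u)\le1-\epsilon/2.\tag{5}$$

By (2), $\Pr(M<A-K/A)\le\exp(-e^{K-1}/2)\le\epsilon/4$ for a large constant $K$. Hence

$$\epsilon/4\le\Pr(U>A-K/A)\le\exp\{-QT(u-A+K/A)\}.$$

If $u\le2A$, then (2) gives $T(u-A)\le e^{2K}T(u-A+K/A)$. If $u>2A$, then $QT(u-A)\le1$. Thus

$$QT(u-A)\le C.\tag{6}$$

Cases 1 and 2 show that (6) implies $P_e\ge(1-o(1))P_0(u)$, which contradicts (5). Case 3 treats $u>\log N$.

We also record a consequence of (2) and of the monotonicity of $[1-(1-q)^Q]/q$ in $q$:

$$F(z)\le F(z')\exp\{(z-z')[(u-z')_++1]\},\qquad z\ge z'.\tag{7}$$

**Case 1: $u<A+2u^{1/4}$.** Here $u-A\le3A^{1/4}$, so (6) gives $\log Q=O(A^{1/2})$.

Generate $\Lambda$ by choosing $Q$ disjoint random sections of size $n=\lfloor N/Q\rfloor$ and then one index uniformly from each section. Reveal the sections to the decoder. Let $\mathbf V_1$ have columns $\mathbf v_j$, and obtain $\mathbf V_0$ by placing the sections isometrically in mutually orthogonal spaces.

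For two hypotheses, let $\mathbf d_q$ be the difference of their columns in section $q$. Exchanging sections between the hypotheses preserves their sum and their squared $\mathbf V_0$-distance $\sum_q\|\mathbf d_q\|^2$. It changes their squared $\mathbf V_1$-distance to $\|\sum_q\pm\mathbf d_q\|^2$, whose average over the signs is $\sum_q\|\mathbf d_q\|^2$. Lemma 1 therefore bounds the success probability by the product of the success probabilities of the separate sections.

For one section we use the hypothesis-testing converse, as in [9]. If a decision region has measure $q$ under pure noise, the Neyman–Pearson lemma bounds its probability under its own hypothesis by $T(T^{-1}(q)-u)$. This function is concave in $q$, and the $n$ values of $q$ sum to one. The section therefore succeeds with probability at most $1-T(u-A')$, where $T(A')=1/n$. It follows that $P_e\ge F(A')$.

By (2), $0\le A-A'\le\log(2Q)/A'=O(A^{-1/2})$ and $\Pr(M>A+t)\le e^{-At}$ for $t\ge0$. Using (7) with $h=4A^{1/4}$, we obtain

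$$P_0(u)=\mathbb EF(M)\le F(A')\,e^{h(A-A')}\frac{A}{A-h}=(1+o(1))F(A').$$

**Case 2: $A+2u^{1/4}\le u\le\log N$.** We replace the columns one at a time by private channels.

Give each column an additional private coordinate so that $\|\mathbf v_j\|=u$. This only supplies more observations. Next subtract the mean column $\mathbf c$ and put $\mathbf w_j=\mathbf v_j-\mathbf c$, which does not change the error probability. Put the columns in a uniformly random order known to the decoder.

The *private channel* for the bit $x_j$ forms $Y_j=ux_j+Z_j$ and tosses an independent coin that shows heads with probability $1-\eta(u)$. It outputs $Y_j$ if the coin shows heads and $Y_j\in[u/4,u-b]$. Otherwise it reveals $x_j$.

Let $N_0=\lceil\sqrt N\rceil$. For $0\le n\le N-N_0$, experiment $n$ provides

- the vector $\sum_{j\le n}x_j\mathbf w_j+\mathbf n$;
- the private-channel outputs for $n<j\le N-N_0$;
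- the bits $x_j$ for $j>N-N_0$.

Let $E_n$ be its minimum error probability, averaged over the order. Then $P_e\ge E_{N-N_0}$.

Fix $n\ge1$, the first $n-1$ columns, and the outputs $o$ belonging to the indices $j>n$. Set

$$f_i(\mathbf y)=\max_{\mathbf x:\,x_n=i}\Pr(\mathbf x)\,p(o\mid\mathbf x)\,\gamma\Big(\mathbf y-\sum_{j<n}x_j\mathbf w_j\Big).$$

The contribution of $o$ to the success probability of experiment $n$ is

$$\int f_0+\int f_1-\int\min\{f_0(\mathbf y),f_1(\mathbf y-\mathbf w_n)\}\,d\mathbf y.$$

In experiment $n-1$, it is $\int f_0+\int f_1-(1-\eta(u))\int\omega$. The total weight $p$ in Lemma 2 is the density of $o$, which integrates to one.

Given the first $n-1$ columns, $\mathbf w_n$ is uniform among the remaining $k=N-n+1\ge\sqrt N$ columns. Their mean $\bar{\mathbf w}$ is the mean of a sample without replacement from a centered population, so $\mathbb E\|\bar{\mathbf w}\|\le u/\sqrt k$. Exchanging one sample element changes $\|\bar{\mathbf w}\|$ by at most $2u/k$. Azuma's inequality and $u\le\log N$ give

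$$\Pr(\|\bar{\mathbf w}\|>u^{-3})\le e^{-k/(32u^8)}\le e^{-u^3}.$$

Outside this event Lemma 2 applies, since $N\le e^{u^2}$. Hence $E_n\ge E_{n-1}-2e^{-u^3}$, and

$$P_e\ge E_0-2Ne^{-u^3}.\tag{8}$$

In experiment 0, the optimal decoder fills the remaining places of the support with the largest unrevealed $Y_j$. It fails if the weakest active index and the strongest inactive index are both unrevealed and in the wrong order. Here we define $Y_j$ for all $j$. The position of each of these two indices is uniform and independent of their values, so

$$E_0\ge\big(1-2\eta(u)-2N_0/N\big)\Pr(u/4\le U<M\le u-b).\tag{9}$$

It remains to remove the restriction on $U$ and $M$. Put $\tau=\max(A,u/2)$. Then $NT(\tau)\le1$, and $QT(u-\tau)\le C$ by (6). Therefore

$$P_0(u)\ge\Pr(M>\tau)\Pr(U<\tau)\ge\frac{cNQ}{u^2}\,e^{-u^2/4-(\tau-u/2)^2}\ge\frac{cQ}{u^2}\,e^{-u^2/4}.\tag{10}$$

The last step uses $0\le\tau-u/2\le A/2$ and $N\ge e^{A^2/2}$. Thus both $2Ne^{-u^3}$ and $\Pr(U<u/4)\le Qe^{-9u^2/32}$ are $o(P_0)$.

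A union bound and the inequality $T(u-z)\le e^{b(z-u)+b^2/2}$ give

$$\Pr(U<M,\ M>u-b)\le NQ\int_{u-b}^\infty\varphi(z)T(u-z)\,dz\le NQ\,e^{-u^2/4-(u/2-b)^2}.$$

Since $u-\tau\ge2b$, we have $(u/2-b)^2\ge(\tau-u/2)^2+b^2$. By (10), this probability is at most $Cu^2e^{-\sqrt u}P_0=o(P_0)$. Now (8) and (9) yield $P_e\ge(1-o(1))P_0(u)$.

**Case 3: $u>\log N$.** Let $d^2=2u^2N/(N-1)$ be the squared edge length of the simplex. The union bound gives $P_\triangle\le Q(N-Q)T(d/2)$.

Consider the vectors $\mathbf v_i-\mathbf v_j$ and, if $Q\ge2$, the vectors $\mathbf v_j+\mathbf v_k-\mathbf v_i-\mathbf v_l$, with distinct indices. If one of them has length $r$, revealing all other bits leaves the corresponding equiprobable binary test with probability at least $N^{-4}$. Hence $P_e\ge N^{-4}T(r/2)$. This exceeds $P_\triangle$ for large $N$ if $r<0.99d$, so we may assume that all these lengths are at least $0.99d$.

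Given $\Lambda$, each $i\in\Lambda$ and $j\notin\Lambda$ define $\mathbf d=\mathbf v_j-\mathbf v_i$ and the event $\{\langle\mathbf n,\mathbf d\rangle>\|\mathbf d\|^2/2\}$, on which maximum-likelihood decoding fails. Keep the pairs with $\|\mathbf d\|\le1.01d$. Two distinct kept pairs satisfy $\|\mathbf d-\mathbf d'\|\ge0.99d$, and hence $\|\mathbf d+\mathbf d'\|\le1.77d$. Both events occur with probability at most $T(0.55d)$. Bonferroni's inequality gives

$$P_e\ge Q(N-Q)\operatorname*{avg}_{i\ne j}T\big(\|\mathbf v_i-\mathbf v_j\|/2\big)-N^2T(0.505d)-N^4T(0.55d).$$

The average of $\|\mathbf v_i-\mathbf v_j\|^2$ is at most $d^2$, and $t\mapsto T(\sqrt t/2)$ is convex and decreasing. The first term is therefore at least $Q(N-Q)T(d/2)$. The other two are $o(T(d/2))$, since $d>\log N$. This proves Theorem 2. ∎

*Proof of Theorem 3:* Apply Lemma 1 with $\mathbf V_1=u\Phi$ and $\mathbf V_0=u\sqrt{1+\mu}\,\mathbf I$. Let two distinct supports have a symmetric difference $S$ of size $2k$. Keep their intersection and divide $S$ between them into two uniformly random halves. The sum of the indicators and the squared $\mathbf V_0$-distance $2ku^2(1+\mu)$ are unchanged. The expected squared $\mathbf V_1$-distance is

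$$\sum_{i\in S}\|\mathbf v_i\|^2-\frac1{2k-1}\sum_{i,j\in S,\ i\ne j}\langle\mathbf v_i,\mathbf v_j\rangle\le2ku^2(1+\mu).$$

Some division therefore satisfies the hypothesis of Lemma 1. ∎

*Proof of Corollary 1:* The lower bound is Theorem 2, and the upper bound is a routine concentration argument. Put $\epsilon=(\log N)^{-5/4}$. Except with probability $CNe^{-c\epsilon^2L/Q}$, we have $\|\mathbf n\|^2\le(1+\epsilon)L$ and, for all $j$,

$$\big|\|\mathbf G_j\|^2-1\big|\le\epsilon,\qquad\Big|\sum_{i\in\Lambda\setminus\{j\}}\langle\mathbf G_i,\mathbf G_j\rangle\Big|\le\epsilon.$$

The exceptional probability is $o(P_0)$, because $P_0(u)\ge T(u/\sqrt2)\ge N^{-C}$.

The variables $Z_j=\sqrt L\langle\mathbf G_j,\mathbf n\rangle/\|\mathbf n\|$ are independent standard normals. Outside the exceptional event, an error requires $Z_j-Z_i\ge(1-4\epsilon)u$ for some $i\in\Lambda$ and $j\notin\Lambda$. This has probability $P_0((1-4\epsilon)u)$. In estimating it we may assume $Q\le N/2$ by symmetry. Then (7) gives

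$$P_0((1-4\epsilon)u)=\mathbb EF(M+4\epsilon u)\le e^{4\epsilon u(u+1)}P_0(u)+\Pr(M<0)=(1+o(1))P_0(u).\qquad∎$$

### C. DISCUSSIONS ON ANALYSIS

The factor $1-\varepsilon_N$ in Theorem 2 cannot be deleted.

**Proposition 1:** Let $N\ge4$ be even and $Q=N/2$. For all sufficiently small $u$, the one-row matrix with $N/2$ entries $+1$ and $N/2$ entries $-1$ satisfies $P_e(\Phi)<P_\triangle(u)$.

*Proof:* For any fixed matrix, put $\xi_j=\langle\Phi_j,\mathbf n\rangle$. As $u\to0$,

$$\binom NQ(1-P_e)=\mathbb E\max_{\mathbf x}e^{u\langle\mathbf x,\boldsymbol\xi\rangle-u^2\|\Phi\mathbf x\|^2/2}=1+u\,\mathbb E\max_{\mathbf x}\langle\mathbf x,\boldsymbol\xi\rangle+O(u^2).\tag{11}$$

For unit columns, the coefficient of $u$ is at most $\mathbb E\sum_j(\xi_j)_+=N/\sqrt{2\pi}$. The stated matrix attains this value. The simplex does not, because with positive probability it has only one positive $\xi_j$. ∎

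The lower bounds hold for every decoder, including OMP. They also apply to amplitudes known only to lie in $[s_{min},s_{max}]$, as in [1], if the error probability is taken in the worst case over the signals and $u=s_{min}/\sigma$. For $\Phi=\mathbf I$, keeping the $Q$ largest observations has worst-case error probability exactly $P_0(u)$. The minimax value over all admissible matrices is therefore $(1+o(1))P_0(u)$ when $u\le\log N$. We make no claim about the average over a continuous amplitude distribution.

Several ingredients have precedents. Lemma 1 uses Slepian-type interpolation and weakens the contraction hypothesis of Mourtada's comparison theorem [8]. Its recombination condition resembles Verdú's decomposition of error vectors [10]. Case 2 follows the pattern of Lindeberg replacement for exchangeable variables [11]. Case 3 is a nearest-neighbor argument of a classical kind; see [12] for $Q=1$. The main new step is Lemma 2, which needs no assumption on the columns already present.

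## III. NUMERICAL EXAMPLES

The following values are evaluations of formulas; no simulations were run.

For $N=4$ and $Q=2$, the coefficient of $u$ in (11) is approximately $1.596$ for the matrix of Proposition 1 and $1.532$ for the regular tetrahedron.

For $N=256$, the simplex gains only $0.017$ dB over the identity. Consider an admissible matrix with mutual coherence $0.39$, the typical value reported in [1] for $L=128$. By Theorem 3, no decoder for it can gain more than $10\log_{10}1.39\approx1.43$ dB over the curve (3), at any sparsity or SNR. An admissible matrix with nonnegative entries cannot gain at all.

## IV. CONCLUSION

For equal amplitudes, known sparsity and Gaussian noise, an order-statistics integral gives the smallest support error probability over all admissible matrices and all decoders. The relative error vanishes as $N\to\infty$, uniformly in $Q$ and the SNR. Our proof gives only very slow convergence of $\varepsilon_N$, so Theorem 3 is the bound to use at moderate sizes. We have not determined for which triples $(N,Q,u)$ the simplex is exactly optimal.

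## APPENDIX

### A. PROOF OF LEMMA 1

For $t\in[0,1]$, put $\mathbf K_t=(1-t)\mathbf V_0^{\mathsf T}\mathbf V_0+t\mathbf V_1^{\mathsf T}\mathbf V_1$ and let $\boldsymbol\xi\sim\mathcal N(\mathbf0,\mathbf K_t)$. Define

$$H_{\mathbf x}=\langle\mathbf x,\boldsymbol\xi\rangle-\tfrac12\mathbf x^{\mathsf T}\mathbf K_t\mathbf x,\qquad D_t(\mathbf x,\mathbf x')=(\mathbf x-\mathbf x')^{\mathsf T}\mathbf K_t(\mathbf x-\mathbf x').$$

The function $W(t)=\mathbb E\max_{\mathbf x}e^{H_{\mathbf x}}$ is continuous. The two optimal success probabilities are $W(0)/|\mathcal X|$ and $W(1)/|\mathcal X|$.

For $\beta>1$, let $S_\beta=(\sum_{\mathbf x}e^{\beta H_{\mathbf x}})^{1/\beta}$ and $\pi_{\mathbf x}=e^{\beta H_{\mathbf x}}/S_\beta^\beta$. The first and second derivatives of $S_\beta$ in the variables $H_{\mathbf x}$ are

$$S_\beta\pi_{\mathbf x}\qquad\text{and}\qquad S_\beta\big[\beta\pi_{\mathbf x}1_{\{\mathbf x=\mathbf x'\}}-(\beta-1)\pi_{\mathbf x}\pi_{\mathbf x'}\big].$$

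Gaussian integration by parts gives

$$\frac{d}{dt}\mathbb ES_\beta=\frac{\beta-1}4\,\mathbb E\Big[S_\beta\sum_{\mathbf x,\mathbf x'}\pi_{\mathbf x}\pi_{\mathbf x'}(D_1-D_0)(\mathbf x,\mathbf x')\Big].$$

Suppose that $\theta=(D_1-D_0)(\mathbf x,\mathbf x')>0$, and take $\mathbf z,\mathbf z'$ from the hypothesis. By the parallelogram law,

$$H_{\mathbf x}+H_{\mathbf x'}-H_{\mathbf z}-H_{\mathbf z'}=-\tfrac14\big[D_t(\mathbf x,\mathbf x')-D_t(\mathbf z,\mathbf z')\big]\le-t\theta/4.$$

Thus $\pi_{\mathbf x}\pi_{\mathbf x'}\le e^{-\beta t\theta/4}$. Since $\mathcal X$ is finite and $\mathbb ES_\beta\le|\mathcal X|$, the derivative is at most $C\beta e^{-c\beta t}$. Integrating over $[t_0,1]$ with $t_0>0$ and letting $\beta\to\infty$ gives $W(1)\le W(t_0)$. Finally, let $t_0\to0$. ∎

### B. PROOF OF LEMMA 2

We may assume that neither $f_i$ is identically zero. Put $R=\log u$. Every $o(1)$ below depends only on $u$. Write

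$$J(\mathbf z)=\min\{f_0(\mathbf z),f_1(\mathbf z-\mathbf w)\},\qquad I(\mathbf w)=\int J(\mathbf z)\,d\mathbf z.$$

**Step 1: Local quantities.** Let $\ell=\log(f_0/f_1)$. The two functions of $z$ in the definition of $\omega$ cross at $z=u/2+\ell/u$. Let $t(\mathbf y)$ be the point of $[u/4,u-b]$ nearest to this crossing, and put

$$\kappa=t/u,\qquad G=\min\{f_0\varphi(t),f_1\varphi(u-t)\},\qquad\omega^*=\frac Gt+\frac G{u-t}=\frac{G}{u\kappa(1-\kappa)}.$$

If $t<u-b$, then $G=f_0\varphi(t)$. If $t>u/4$, then $G=f_1\varphi(u-t)$. Splitting the integral at $t$ and using (2) therefore gives $\omega\le\omega^*$. Also $\kappa(1-\kappa)\ge b/(2u)$, so $\omega^*\le G$. None of these quantities depends on $\mathbf w$.

Let $\mathbf a_i(\mathbf y)$ be a center attaining the maximum in $f_i(\mathbf y)$. Write $\mathbf w=r\mathbf e$, where $\|\mathbf e\|=1$ and $0\le r\le2u$. A zero vector is assigned an arbitrary direction. Define

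$$\alpha_i=\langle\mathbf a_i(\mathbf y)-\mathbf y,\mathbf e\rangle,\qquad D=\alpha_0-\alpha_1,\qquad X=rD-\frac{r^2-u^2}2,\qquad\chi=\kappa(1-\kappa)X.$$

Let $\Omega$ be the set of $\mathbf y$ for which $|\alpha_0|,|\alpha_1|\le u^2$ in the direction of every value of $\mathbf w$ and in the direction of $\mathbb E\mathbf w$. Since $\omega\le\min(f_0,f_1)$, summing over the Gaussian components gives

$$\int_{\Omega^c}\omega\le2p\,(e^{u^2}+1)T(u^2)\le p\,e^{-u^3}.\tag{12}$$

The condition $\|\mathbf w+\mathbf c\|=u$ gives $X=\langle\mathbf w,\mathbf a_0-\mathbf a_1+\mathbf c\rangle+\|\mathbf c\|^2/2$. On $\Omega$ we therefore have

$$\mathbb EX\ge\|\mathbf c\|^2/2-3/u,\qquad 1+|\chi|\le2u^3.\tag{13}$$

Keeping only the components that are maximal at $\mathbf y$ yields, for every real $\lambda$,

$$J(\mathbf y+\lambda\mathbf e)\ge\sqrt{2\pi}\,G\exp\min\{g_0(\lambda),g_1(\lambda)\},\tag{14}$$

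where

$$2g_0(\lambda)=t^2+\alpha_0^2-(\lambda-\alpha_0)^2,\qquad2g_1(\lambda)=(u-t)^2+\alpha_1^2-(\lambda-r-\alpha_1)^2.$$

**Step 2: A rough estimate.** Fix $\mathbf w$. Let $\mathcal D$ be the set of $\mathbf y\in\Omega$ for which $\min(g_0,g_1)\ge R^2/3$ at some point $\lambda_0$. At such a point $|g_i'(\lambda_0)|\le2u^2$ and $|\lambda_0|\le3u^2$. Hence $g_i\ge R^2/3-3$ within distance $u^{-2}$ of $\lambda_0$. By (14),

$$\int_{-4u^2}^{4u^2}J(\mathbf y+\lambda\mathbf e)\,d\lambda\ge cu^{-2}e^{R^2/3}\omega^*(\mathbf y).$$

Integration over $\mathcal D$ gives, for large $u$,

$$\int_{\mathcal D}\omega^*\le Cu^4e^{-R^2/3}I(\mathbf w)\le u^{-4}I(\mathbf w).\tag{15}$$

We claim that every $\mathbf y\in\Omega$ with $\chi>R^2$ belongs to $\mathcal D$. Put $t_0=\sqrt{t^2-R^2}$ and $t_1=\sqrt{(u-t)^2-R^2}$. The set $\{g_i\ge R^2/2\}$ is an interval of radius $\sqrt{\alpha_i^2+t_i^2}$. The squared distance between the two centers is

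$$(r-D)^2=D^2+u^2-2X.$$

By the triangle inequality, the radii sum to at least $\sqrt{D^2+(t_0+t_1)^2}$. Moreover,

$$t_0+t_1\ge u-\frac{R^2}{u\kappa(1-\kappa)}>0,\qquad\text{so}\qquad(t_0+t_1)^2\ge u^2-\frac{2R^2}{\kappa(1-\kappa)}\ge u^2-2X.$$

The intervals therefore meet, which proves the claim.

**Step 3: A sharp estimate when $\|\mathbf c\|\le u^{2/5}$.** Now $|r-u|\le u^{2/5}$. Take $\mathbf y\in\Omega$ with $-1\le\chi\le R^2$. Then

$$|X|\le2R^2u^{3/4},\qquad|D|\le2u^{2/5},\qquad\rho:=r-D=(1+o(1))u.$$

Define

$$m=(1-\kappa)\alpha_0+\kappa\alpha_1,\qquad h_0=\frac{(2\kappa-1)X+mD}{\rho}.$$

These satisfy $|h_0|\le3R^2u^{-1/4}+3|m|u^{-3/5}$. At $\lambda=m+\kappa r+h_0+h$, direct expansion gives

$$\begin{aligned}g_0&=\tfrac12m^2+\chi-\kappa\rho h-\tfrac12(h_0+h)^2,\\ g_1&=\tfrac12m^2+\chi+(1-\kappa)\rho h-\tfrac12(h_0+h)^2.\end{aligned}\tag{16}$$

If $|m|>R$, the choice $h=0$ shows that $\mathbf y\in\mathcal D$. It remains to treat

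$$\Sigma=\{\mathbf y\in\Omega:\ -1\le\chi\le R^2,\ |m|\le R\}.$$

Put $\delta=u^{-1/5}$. On $\Sigma$ we have $|h_0|\le\delta$ and $\min(\kappa,1-\kappa)\rho\delta\ge u^{1/20}/2$. Integrating (14) over $|h|\le\delta$ and using (16), we obtain

$$\omega^*e^{\chi}\le(1+o(1))\,\varphi(m)\int_{|\lambda-m-\kappa r|\le2\delta}J(\mathbf y+\lambda\mathbf e)\,d\lambda.$$

By Fubini's theorem,

$$\int_\Sigma\omega^*e^\chi\le(1+o(1))\int J(\mathbf z)K(\mathbf z)\,d\mathbf z,\qquad K(\mathbf z)=\int_{\Theta}\varphi(m)\,d\theta.\tag{17}$$

Here all local quantities are evaluated at $\mathbf y=\mathbf z+\theta\mathbf e$. The set $\Theta$ consists of the $\theta$ with $\mathbf y\in\Sigma$ and $|\theta+m+\kappa r|\le2\delta$.

We show that $\theta+m$ is almost constant on $\Theta$. Take $\theta_1<\theta_2$ in $\Theta$, and let $\Delta$ be the absolute difference of the two values of $\theta+m$. Then

$$\theta_2-\theta_1\le\Delta+2R,\qquad\Delta\le r|\kappa(\theta_1)-\kappa(\theta_2)|+4\delta\le0.8u,$$

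where the last step uses $\kappa\in[1/4,1]$.

Each $\theta+\alpha_i$ is nondecreasing, being a subgradient of the convex function $\log f_i(\mathbf z+\theta\mathbf e)+\theta^2/2$. At $\theta_1$ and at $\theta_2$, it differs from $\theta+m$ by at most $|D|\le2u^{2/5}$. Consequently,

$$|d\ell/d\theta|=|\alpha_0-\alpha_1|\le\Delta+4u^{2/5}$$

almost everywhere on $[\theta_1,\theta_2]$. Since $\kappa$ is a $u^{-2}$-Lipschitz function of $\ell$,

$$\Delta\le4\delta+\frac r{u^2}(\Delta+2R)(\Delta+4u^{2/5})\le0.9\Delta+o(1).$$

Thus the values of $\theta+m$ on $\Theta$ lie in an interval $\mathcal I$ of length $o(1)$. It follows that

$$K(\mathbf z)\le\int\sup_{a\in\mathcal I}\varphi(a-\theta)\,d\theta=1+\frac{|\mathcal I|}{\sqrt{2\pi}}=1+o(1).$$

Substitution into (17) gives

$$\int_\Sigma\omega^*e^\chi\le(1+o(1))I(\mathbf w).\tag{18}$$

**Step 4: Averaging over $\mathbf w$.** Suppose first that $\|\mathbf c\|\le u^{2/5}$. Every $\mathbf y\in\Omega$ with $1+\chi\ge0$ lies in $\Sigma\cup\mathcal D$. We use $1+\chi\le e^\chi$ on $\Sigma$ and $1+\chi\le2u^3$ on $\mathcal D$. By (15) and (18),

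$$\int_\Omega(1+\chi)\,\omega^*\le(1+o(1))I(\mathbf w).$$

By (13), $\mathbb E\chi\ge-1/u$ at every point of $\Omega$. Taking expectations gives

$$\int_\Omega\omega^*\le(1+o(1))\,\mathbb EI(\mathbf w).\tag{19}$$

Suppose instead that $\|\mathbf c\|>u^{2/5}$. Then (13) gives $\mathbb E\chi\ge u^{1/20}/5\ge R^2+1$ on $\Omega$. Since $\chi\le2u^3$, we have $\Pr(\chi>R^2)\ge1/(2u^3)$ at every such point. By Step 2,

$$\int_\Omega\omega^*\le2u^3\,\mathbb E\int_{\mathcal D}\omega^*\le\frac2u\,\mathbb EI(\mathbf w),$$

so (19) holds again. The lemma follows from (12), (19) and $\omega\le\omega^*$. ∎

## REFERENCES

[1] Y. Lee, J. Choi, and E. Hwang, "On the error probability of support recovery for orthogonal matching pursuit with a random measurement matrix," *IEEE Access*, vol. 8, 2020.

[2] E. Miandji, M. Emadi, J. Unger, and E. Afshari, "On probability of support recovery for orthogonal matching pursuit using mutual coherence," *IEEE Signal Process. Lett.*, vol. 24, no. 11, 2017.

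[3] M. J. Wainwright, "Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting," *IEEE Trans. Inf. Theory*, vol. 55, no. 12, 2009.

[4] S. Aeron, V. Saligrama, and M. Zhao, "Information theoretic bounds for compressed sensing," *IEEE Trans. Inf. Theory*, vol. 56, no. 10, 2010.

[5] M. Ndaoud and A. B. Tsybakov, "Optimal variable selection and adaptive noisy compressed sensing," *IEEE Trans. Inf. Theory*, vol. 66, no. 4, 2020.

[6] A. Mulgund, "Stochastic domination of Gaussian maxima: A resolution of the weak simplex conjecture," 2026, *arXiv:2607.14087*.

[7] M. Su, K. Yang, H. Xu, and C.-L. I, "The equality cases of the weak simplex conjecture," 2026, *arXiv:2608.19093*.

[8] J. Mourtada, "Universal coding, intrinsic volumes, and metric complexity," 2023, *arXiv:2303.07279*.

[9] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Minimum energy to send $k$ bits through the Gaussian channel with and without feedback," *IEEE Trans. Inf. Theory*, vol. 57, no. 8, 2011.

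[10] S. Verdú, "Minimum probability of error for asynchronous Gaussian multiple-access channels," *IEEE Trans. Inf. Theory*, vol. 32, no. 1, 1986.

[11] S. Chatterjee, "A generalization of the Lindeberg principle," *Ann. Probab.*, vol. 34, no. 6, 2006.

[12] N. Zlatanov, "Beyond minimum distance: The optimal leading coefficient in the high-SNR error-probability expansion for AWGN spherical codes," 2026, *arXiv:2608.25805*.
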